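# On the Limits of Pruning for the Second-Best Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that enumerate the $k$-best Bayesian network structures depend on first discarding most candidate parent sets. Under the MDL score, Chen, Darwiche and Choi gave a test that does so safely, but the list it leaves can be very long. We show that, in the worst case, no efficient test does much better, even on datasets where pruning for a single optimal structure is highly effective. We construct datasets with $n$ variables, each having at most four values, and $N=n^{\Theta(1)}$ examples. For $k=1$, the standard subset rule leaves at most $n^2$ parent sets. For any fixed $k\ge2$, the test of Chen et al. leaves $N^{\Theta(\log N)}$. Unless SAT has a randomized quasi-polynomial algorithm, no quasi-polynomial algorithm can always shorten the latter list safely by more than a factor of $N^3$. This assumption is necessary: after one exact search over the short list, a single pass reduces the long list to at most $kn$ parent sets.

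**Keywords:** Bayesian networks, structure learning, pruning, lower bounds

## 1. Introduction

Exact algorithms for learning the structure of a Bayesian network usually work in two phases. The first scores candidate parent sets and discards those that are provably unnecessary. The second searches for the best directed acyclic graph (DAG) that can be assembled from the survivors. The length of the list passed between the phases often decides whether a problem can be solved.

One may also want the $k$ best DAGs (Tian et al., 2010; Chen et al., 2015). The usual pruning rules are then unsafe, since a parent set that is useless to the best DAG may occur in the runner-up. Chen et al. (2018) derived rules for the MDL score that preserve the $k$ best DAGs, and thereby extended enumeration from 23 to 29 variables. Their lists still occupy up to 1.69 GB. They also described an ideal global test, which discards a parent set whenever $k$ DAGs beat every DAG that uses it. Absent ties, this test leaves at most $kn$ parent sets for $n$ variables. We ask how close an efficient algorithm can come to that ideal.

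Since structure learning is NP-hard, one expects some datasets to resist pruning even for $k=1$. A more reasonable hope is that pruning for small $k$ works well *whenever pruning for $k=1$ does*. We show that this fails at $k=2$, assuming that SAT has no randomized quasi-polynomial algorithm. Our datasets have $N=n^{\Theta(1)}$ examples, and their variables have at most four values. For $k=2$, they behave as follows.

| list | number of parent sets |
|---|---|
| left by the standard rule for one optimal DAG | at most $n^2$ |
| used by the two best DAGs | $n+1$ |
| left by the test of Chen et al. | $L=N^{\Theta(\log N)}$ |
| left by any safe quasi-polynomial algorithm, in the worst case | at least $L/N^3$ |

The last line covers randomized algorithms that read every local score and reason about all variables jointly. We also show how to get around it: the list can be cut to $kn$ parent sets if some of the pruning is postponed until after an exact search.

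Section 2 reviews the MDL score and earlier work. Section 3 presents the lower bound, and Section 4 its converse. Section 5 concludes. All proofs appear in the Appendix.

## 2. Technical Preliminaries and Related Work

Variables are written in upper case ($V$) and sets of variables in bold ($\mathbf U$). We write $|V|$ for the number of values of $V$, and $|\mathbf U|$ for the number of variables in $\mathbf U$. A *family* $V\mathbf U$ consists of a child $V$ and its parents $\mathbf U$. Datasets are complete, with $n$ variables and $N$ examples, and $2\le|V|\le N$.

### 2.1. The MDL Score and Score Lists

The MDL score of a DAG, which we minimize, is the sum over its families of

$$\mathsf{MDL}(V|\mathbf U)=H(V|\mathbf U)+c\cdot K(V|\mathbf U),\qquad K(V|\mathbf U)=(|V|-1)\prod_{U\in\mathbf U}|U|.$$

Here $c=\frac12\log_2N$, and $H$ is the empirical entropy in bits, multiplied by $N$. Thus $H(V)\le H_{\max}(V)=N\log_2|V|$.

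A *list* is a set of families. A DAG is *on* a list if all its families belong to the list. A list is *$k$-safe* if some set of $k$ best DAGs is on it.

We call an algorithm *efficient* if it runs in time $2^{(\log s)^{O(1)}}$ on inputs of size $s$. It may be randomized, with success probability at least $2/3$. This generous definition allows time polynomial in the length of either list below.

### 2.2. Pruning for One DAG and for $k$ DAGs

The basic rule for $k=1$ compares a parent set with its subsets.

**Theorem 1** (Teyssier & Koller, 2005). *If $\mathsf{MDL}(V|\mathbf U')<\mathsf{MDL}(V|\mathbf U)$ for some $\mathbf U'\subset\mathbf U$, then $V\mathbf U$ occurs in no optimal DAG.*

We write $\mathcal S$ for the list that survives this rule. For general $k$, Chen et al. extended the bounds of Suzuki (1996), Tian (2000) and De Campos & Ji (2011) as follows.

**Theorem 2** (Chen et al., 2018, Theorem 5 and the discussion after it). *Removing every family with $H_{\max}(V)\le\frac12c\cdot K(V|\mathbf U)$ and $2^{|\mathbf U|}-1\ge k$ leaves a $k$-safe list.*

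We write $\mathcal L_k$ for this list. For fixed $k$ and large $N$, its families have at most $\lfloor\log_2(2N/c)\rfloor$ parents. Chen et al. also gave a practical global test, intended for large $k$. Its hypothesis implies the first inequality of Theorem 2, so the only further families it could remove have at most $\log_2k$ parents.

De Campos et al. (2018) gave entropy-based rules for $k=1$. Liao et al. (2019) relaxed the rules for $k=1$ so that they preserve all DAGs within a given distance of the optimal score, and obtained short lists on many benchmarks.

### 2.3. Hardness Results

Finding an optimal DAG is NP-hard (Chickering et al., 2004). Its parameterized complexity and kernelization have been studied with the local scores given as input (Ordyniak & Szeider, 2013; Ganian & Korchemna, 2021). These results concern one optimal DAG. We know of no earlier lower bound that separates pruning for $k=2$ from pruning for $k=1$.

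We borrow two ideas. Writing a score as a sum of terms indexed by sets of variables is the viewpoint of characteristic imsets (Hemmecke et al., 2012). Solving a hard problem by repeatedly excluding one pattern of bits comes from work on membership comparability (Beigel et al., 1995; Sivakumar, 1999).

## 3. A Lower Bound on Pruning While Enumerating Structures

Our main result is the following. Its first three parts are unconditional.

**Theorem 3.** *Fix $k\ge2$. There is an infinite class of datasets with the following properties.*

1. *One variable is binary and the others have four values. Moreover, $N=n^{\Theta(1)}$ and $|\mathcal L_k|=N^{\Theta(\log N)}$.*
2. *The list $\mathcal S$ has at most $n^2$ families, each with at most four parents.*
3. *The best and second-best DAGs are unique. They differ in one family, and their scores differ by at most $n^{-4}$.*
4. *Suppose that, on all but finitely many of these datasets, an efficient algorithm returns a $k$-safe list with fewer than $|\mathcal L_k|/N^3$ families. Then SAT has an efficient algorithm.*

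The proof of part 4 uses only that the second-best DAG is on the returned list. Markov equivalent DAGs have equal scores, so this DAG is alone in its equivalence class. The bound therefore also applies to enumerating the $k$ best equivalence classes. By part 3, it applies as well to preserving all DAGs within any fixed $\epsilon>0$ of the optimum, which is the setting of Liao et al. (2019).

We first create many parent sets that look identical locally. We then arrange that exactly one of them is needed, and that its identity reveals part of the solution of a Boolean formula.

### 3.1. Defeating Local Tests

Let $\ell$ be a sufficiently large integer, and put $q=2^\ell$ and $d=100\ell$. Let $N$ be the least integer $N\ge4^d$ with $N\ge\frac12(4^d-1)\log_2N$. The inequality fails at $4^d$ and holds at $2d\cdot4^d$, so

$$0\le N-c(4^d-1)<1,\qquad d\le c\le2d,\qquad N\le c\,4^d. \tag{1}$$

Take $d$ random bits $b_1,\dots,b_d$, and let the binary variable $X$ be their parity. For each $i$, take $q$ four-valued variables $P_{i,a}$, indexed by $a\in\mathbb Z_q$, each consisting of $b_i$ and a private bit. We call them the *copies* of class $i$, and call distinct copies of the same class *classmates*. A *transversal* is a set containing one copy from each class.

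Each of the $q^d$ transversals determines $X$. As a parent set for $X$, it saves about $N$ bits of entropy and adds $c(4^d-1)$ to the penalty. By (1), these amounts almost cancel. A slight bias in $X$ will make every transversal barely worse than the empty set. Theorem 1 then discards all the transversals, although any of them could appear in the second-best DAG.

### 3.2. Defeating Global Tests

Let $\varphi$ be a CNF formula with $v\le q$ Boolean variables and $m\le q$ nonempty clauses. Let $J$ be a set of $d\ell$ of its variables, split in order into $d$ blocks of size $\ell$. We identify the assignments to a block with $\mathbb Z_q$.

We first express $\varphi$ as a hitting set problem. Its *elements* are the $2v$ literals and $dq$ *selectors* $Y_{i,a}$. Its *constraints* are the following sets of elements:

- each clause of $\varphi$;
- $\{y,\neg y\}$, for each Boolean variable $y$;
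- $\{Y_{i,a}:a\in\mathbb Z_q\}$, for each block $i$;
- for each $i$ and $a$, the selector $Y_{i,a}$ together with the $\ell$ literals on block $i$ that are false under $a$.

Let $\mathbf R_1,\dots,\mathbf R_M$ be these constraints followed by the $d$ singletons $\{P_{i,0}\}$. Fix an order on the members of each $\mathbf R_j$.

The variables of our dataset are:

- the elements, the copies, and *checkers* $C_1,\dots,C_M$;
- two private *anchors* for each element, copy and checker;
- the variable $X$ and one further variable $C_0$.

All of them except $X$ have four values. Their number is $n=3(3dq+3v+m+2d)+2$, so for large $\ell$,

$$9dq\le n\le10dq\le q^2,\qquad N\ge n^{100}. \tag{2}$$

#### 3.2.1. Prescribing the Scores

We now specify the scores that we want. The following table defines the *designed* families and their *gains*. Each designed family has four parents: the two shown, and the two anchors of the child.

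| child | parents other than anchors | gain $g$ |
|---|---|---|
| an element | $C_M,\ C_0$ | $1/(16n)$ |
| $C_j$ | the $r$-th member of $\mathbf R_j$, and $C_{j-1}$ | $1/4-rn^{-4}$ |
| $P_{i,a}$ | $P_{i,a-1},\ X$ | $1/4$ |
| $P_{i,a}$ | $Y_{i,a},\ C_0$ | $1/4$ |

A family is *basic* if it has no parents, is designed, or consists of a copy with one classmate as its only parent. Its *ideal score* $\sigma_0$ is $0$, $-g$ or $1/2$, respectively, with a further $N/c$ subtracted whenever a classmate of the child is among the parents.

We compare the ideal scores with the normalized MDL scores

$$\sigma(V|\mathbf U)=\frac{\mathsf{MDL}(V|\mathbf U)-\mathsf{MDL}(V|\emptyset)}{c}.$$

Summed over families, $\sigma$ ranks DAGs exactly as MDL does. A dataset of $N$ examples over our variables *conforms* to $(\varphi,J)$ if:

- **(a)** every basic family has $|\sigma-\sigma_0|\le n^{-7}$;
- **(b)** every transversal $\mathbf U$ has $|\sigma(X|\mathbf U)-n^{-5}|\le n^{-7}$;
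- **(c)** for every other family $V\mathbf U$, there is a basic family $V\mathbf U'$ with $\mathbf U'\subset\mathbf U$ and $\sigma(V|\mathbf U)\ge\sigma(V|\mathbf U')+1/8$.

**Theorem 4.** *Let $\ell$ be sufficiently large. Suppose that $\varphi$ has exactly one solution, which assigns $a_i^\star$ to block $i$. On any conforming dataset, there is a unique best DAG $G^\star$, and $X$ has no parents in it. The second-best DAG is also unique, and is obtained from $G^\star$ by giving $X$ the parents $P_{1,a_1^\star},\dots,P_{d,a_d^\star}$.*

Intuitively, every element would like to be a child of $C_M$. Acyclicity denies this to the elements used by the checkers, so the best DAG uses a smallest hitting set. In each class, one copy takes a selector from that set as a parent, and all other copies become children of $X$. Only one transversal can then be added without closing a cycle.

#### 3.2.2. Obtaining the Scores from Data

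MDL scores cannot be assigned freely, since all of them come from one table of $N$ examples. Conformity constrains superpolynomially many scores, and some must be accurate to far below the sampling noise. Nevertheless, it can be achieved.

**Theorem 5.** *For all sufficiently large $\ell$, and all $\varphi$ and $J$ as above, a conforming dataset exists. A randomized algorithm constructs one in time $2^{O(\ell^2)}$, with failure probability at most $2^{-n}$.*

The construction has two stages. Most examples are drawn uniformly, which keeps accidental dependencies in large families well below their penalties. The last $\lceil N^{3/4}\rceil$ examples are drawn from a distribution that depends on the first ones. It cancels their noise on small sets of variables and inserts the weak dependencies that we want.

### 3.3. From Pruning to Satisfiability

By Theorem 4, a safe list that omits even one transversal rules out an assignment to $J$. We can repeat this for all choices of $J$, of which there are quasi-polynomially many. By the Sauer–Shelah lemma, only quasi-polynomially many assignments to all $v$ variables remain, and we can list and test them. On the other hand, the transversals make up at least a $2/N^3$ fraction of $\mathcal L_k$. Together, these observations give Theorem 3.

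## 4. Pruning after a First Search

On our datasets, the needed transversal is easy to identify once $G^\star$ is known. This reflects a general fact: after a search over the short list $\mathcal S$, the rest of the pruning is easy. The idea is similar to the use of an optimal spanning tree to discard edges before enumerating the $k$ best trees (Eppstein, 1992).

For a family $V\mathbf U$, fix a best-scoring subset $\mathbf U^\circ\subseteq\mathbf U$, taking $\mathbf U^\circ=\mathbf U$ if $V\mathbf U\in\mathcal S$. The family $V\mathbf U^\circ$ always belongs to $\mathcal S$, and can be found by a lookup there.

**Algorithm 1:** `SearchThenPrune`

1. Find $k$ best DAGs $G_1,\dots,G_k$ on $\mathcal S$, or all DAGs on $\mathcal S$ if there are fewer. Offer them to a pool that retains the $k$ best DAGs offered so far.
2. For each $V\mathbf U\in\mathcal L_k\setminus\mathcal S$, and each $G_j$ that contains $V\mathbf U^\circ$, form the graph obtained from $G_j$ by giving $V$ the parents $\mathbf U$. Offer it to the pool if it is acyclic.
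3. Return the families of the DAGs in the pool.

**Theorem 6.** *For every dataset and every $k\ge2$ not exceeding the number of DAGs, Algorithm 1 returns a $k$-safe list of at most $kn$ families.*

Step 2 reads $\mathcal L_k$ once and stores only $O(kn)$ families besides $\mathcal S$. For scale, Chen et al. report a list of 0.73 GB for the benchmark *flag*, with $n=29$ and $k=1{,}000$. At their 16 bytes per family, the list of Theorem 6 occupies less than 0.5 MB. The price is the exact search in Step 1.

Since Step 1 is the only hard step, the assumption behind our lower bound cannot be weakened.

**Corollary 1.** *For every fixed $k\ge2$, the following are equivalent.*

1. *An efficient algorithm returns a $k$-safe list with fewer than $|\mathcal L_k|/N^3$ families on all but finitely many datasets of Theorem 3.*
2. *An efficient algorithm returns a $k$-safe list with at most $kn$ families on every dataset that admits at least $k$ DAGs.*
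3. *SAT has an efficient algorithm.*

## 5. Conclusion

We showed that pruning for the two best Bayesian networks can be far harder than pruning for the best one. Unless SAT has a randomized quasi-polynomial algorithm, efficient pruning improves on the list of Theorem 2 by at most a polynomial factor in the worst case. This holds even when that list has superpolynomial length and the list for $k=1$ is quadratic. One exact search over the latter list removes the obstacle.

Our lower bound is asymptotic, and does not preclude large savings on particular benchmarks. It also relies on four-valued variables. On such variables, Theorem 2 allows about half as many parents as the cardinality-independent bound $\lfloor\log_2(2N/c)\rfloor$. Whether the same separation holds when all variables are binary remains open.

## Appendix A. Proofs

Throughout, $\ell$ is sufficiently large. Besides Hoeffding's inequality, we use three published results.

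**Theorem 7** (Bousquet, 2002). *Let $\xi_1,\dots,\xi_h$ be independent and identically distributed. Let $Z=\sup_f\sum_if(\xi_i)$, where $f$ ranges over a countable class of functions with $\mathbb Ef(\xi_1)=0$, $\mathbb Ef(\xi_1)^2\le1$ and $|f|\le B$. For $x>0$, with probability at least $1-\exp(-x)$,*

$$Z\le\mathbb EZ+\sqrt{2x(h+2B\,\mathbb EZ)}+Bx/3.$$

Since $\sqrt{4xB\,\mathbb EZ}\le\mathbb EZ+Bx$, the right side is at most $2\,\mathbb EZ+\sqrt{2xh}+4Bx/3$.

**Theorem 8** (Sauer, 1972; Shelah, 1972). *If a subset of $\{0,1\}^i$ omits at least one pattern on every set of $p$ coordinates, then it has at most $\sum_{j<p}\binom ij\le(i+1)^p$ members.*

**Theorem 9** (Valiant & Vazirani, 1986). *There is a randomized polynomial-time map on CNF formulas that preserves unsatisfiability, and that sends a satisfiable formula on $v$ variables to a formula with exactly one solution with probability $\Omega(1/v)$.*

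**Lemma 1.** *If $\varphi$ has exactly one solution, then the constraints have a unique smallest hitting set $\mathbf A^\star$. It consists of the true literals and the selectors $Y_{i,a_i^\star}$.*

**Proof** The set $\mathbf A^\star$ hits the first three kinds of constraint. It hits the fourth kind through $Y_{i,a}$ if $a=a_i^\star$, and through a literal otherwise.

The $v+d$ constraints of the second and third kinds are disjoint. A hitting set of size at most $v+d$ therefore has exactly one literal per Boolean variable and one selector per block. Its literals satisfy $\varphi$, so they are the true literals. The constraint of the fourth kind for $(i,a_i^\star)$ contains no true literal, which forces the selector $Y_{i,a_i^\star}$. □

**Proof of Theorem 4** Define $G^\star$ as follows.

1. The anchors, $X$, $C_0$ and the elements of $\mathbf A^\star$ have no parents.
2. Each $P_{i,a_i^\star}$ takes its designed family containing $Y_{i,a_i^\star}$.
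3. The copies $P_{i,a_i^\star+1},\dots,P_{i,a_i^\star+q-1}$ take their designed families containing $X$.
4. For $j=1,\dots,M$, the checker $C_j$ takes the designed family containing the first member of $\mathbf R_j$ that is in $\mathbf A^\star$ or is a copy.
5. The remaining elements take their designed families.

Every variable is listed after its parents, so $G^\star$ is acyclic.

*DAGs with only basic families.* We claim that any such DAG $G\ne G^\star$ has $\sigma_0(G)\ge\sigma_0(G^\star)+n^{-4}$. We can write

$$\sigma_0(G)=-\frac Nc\,n_1-\frac{n_2}4+\frac{n_3}2-\frac{n_4}{16n}+\frac{\rho}{n^4},$$

where:

- $n_1$ counts the copies that have a classmate as a parent;
- $n_2$ counts the copies and checkers with designed families;
- $n_3$ counts the copies whose only parent is a classmate;
- $n_4\le n$ counts the elements with designed families;
- $\rho\le n^2$ is the sum of the indices $r$ used by the checkers.

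In a topological order, the first copy of each class has no classmate as a parent. Hence $n_1\le d(q-1)$. The DAG $G^\star$ has the largest possible $n_1$ and $n_2$, and has $n_3=0$. If $G$ has a smaller $n_1$ or $n_2$, then it loses at least $1/4-1/16-n^{-2}$, and the claim holds.

Otherwise, all copies and checkers have designed families in $G$, and each class $i$ has exactly one copy $P_{i,a_i}$ with a selector as a parent. The checkers then form a directed path ending at $C_M$. There is also a directed path from $Y_{i,a_i}$ through $P_{i,0}$ to $C_M$.

Let $\mathbf A$ be the set of elements without parents in $G$. Every other element is a child of $C_M$, and so cannot be its ancestor. Thus $\mathbf A$ contains each $Y_{i,a_i}$ and each element used by a checker. In particular, $\mathbf A$ is a hitting set.

If $\mathbf A\ne\mathbf A^\star$, then by Lemma 1, $G$ loses at least $1/(16n)-n^{-2}\ge n^{-4}$. If $\mathbf A=\mathbf A^\star$, then $a_i=a_i^\star$ for all $i$, and $G$ differs from $G^\star$ only at checkers. Each checker uses an index at least as large as in $G^\star$, and one uses a larger index. This proves the claim. By (a), it follows that

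$$\sigma(G)-\sigma(G^\star)\ge n^{-4}-2n^{-6}>2n^{-5}. \tag{A.1}$$

*Arbitrary DAGs.* Given any DAG $G$, remove the parents of $X$ if they form a transversal, and replace each family of type (c) by its basic family. This only deletes edges, so the result $G'$ is a DAG. All families of $G'$ are basic, and each replacement lowers the score.

If $G'\ne G^\star$, or if a family of type (c) was replaced, then $\sigma(G)>\sigma(G^\star)+2n^{-5}$, by (A.1) or by (c). In the remaining case, $G$ is either $G^\star$, or $G^\star$ with a transversal as the parents of $X$.

In $G^\star$, every copy other than the $P_{i,a_i^\star}$ is a child of $X$. The parents of $P_{i,a_i^\star}$ are parentless variables other than $X$. Hence exactly one transversal gives an acyclic graph, namely $\{P_{i,a_i^\star}\}_i$. By (b), that DAG exceeds $\sigma(G^\star)$ by an amount strictly between $0$ and $2n^{-5}$. □

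**Proof of Theorem 5** We proceed in five steps.

*Step 1: scores in terms of parities.* Each example is generated from a vector $z$ of bits. Its coordinates are $b_1,\dots,b_d$, a bit $s_V$ for each $V\ne X$, and a bit $s'_V$ for each $V$ that is neither $X$ nor a copy. The variable $X$ takes the value $s_X:=b_1+\dots+b_d\pmod2$. A copy $V$ of class $i$ takes the value $(s_V,b_i)$. Any other variable $V$ takes the value $(s_V,s'_V)$.

We view these bits as linear forms in $z$ over $\mathbb F_2$. Let $\Lambda(\mathbf S)$ be the span of the bits of the variables in $\mathbf S$. The set $\mathbf S$ has $|\Lambda(\mathbf S)|$ attainable joint values. They form a vector space whose characters are $(-1)^\lambda$, for $\lambda\in\Lambda(\mathbf S)$. For examples $z_1,\dots,z_N$, define

$$F(\lambda)=\sum_{h=1}^N(-1)^{\lambda(z_h)},\qquad Q(\mathbf S)=\frac1N\sum_{0\ne\lambda\in\Lambda(\mathbf S)}F(\lambda)^2,\qquad \Delta(\mathbf S)=N\log_2|\Lambda(\mathbf S)|-H(\mathbf S).$$

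Relative to the uniform distribution on attainable values, the empirical distribution of $\mathbf S$ has density $1+\varepsilon$, where $\varepsilon=N^{-1}\sum_{0\ne\lambda\in\Lambda(\mathbf S)}F(\lambda)(-1)^\lambda$. Under that uniform distribution,

$$\mathbb E\varepsilon=0,\qquad N\,\mathbb E\varepsilon^2=Q(\mathbf S),\qquad N\,\mathbb E[(1+\varepsilon)\log_2(1+\varepsilon)]=\Delta(\mathbf S).$$

The inequality $\ln(1+\varepsilon)\le\varepsilon$ and Taylor's theorem give, respectively,

$$0\le\Delta(\mathbf S)\le\frac{Q(\mathbf S)}{\ln2}, \tag{A.2}$$

$$\Delta(\mathbf S)=\frac{Q(\mathbf S)}{2\ln2}+O(N\max|\varepsilon|^3)\quad\text{if }\max|\varepsilon|\le\tfrac12. \tag{A.3}$$

Let $\delta=\dim(\Lambda(V)\cap\Lambda(\mathbf U))$. From $H(V|\mathbf U)=H(V\mathbf U)-H(\mathbf U)$ we obtain

$$\sigma(V|\mathbf U)=K(V|\mathbf U)-K(V|\emptyset)-\delta\frac Nc-\frac{\Delta(V\mathbf U)-\Delta(\mathbf U)-\Delta(V)}c. \tag{A.4}$$

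No form in $\Lambda(\mathbf U)$ involves a private bit of $V$. Hence $\delta\le1$, and $\delta=1$ exactly when one of the following holds:

- (i) $V$ is a copy, and $\mathbf U$ contains a classmate of $V$;
- (ii) $V$ is $X$ or a copy, and $V\mathbf U$ contains $X$ and meets every class.

Case (ii) requires $|\mathbf U|\ge d$.

*Step 2: targets.* For a set $\mathbf W$, let $\pi(\mathbf W)=\prod_{W\in\mathbf W}(|W|-1)$. Expanding the product in $K$ gives

$$K(V|\mathbf U)-K(V|\emptyset)=\sum_{V\in\mathbf W\subseteq V\mathbf U,\ |\mathbf W|\ge2}\pi(\mathbf W). \tag{A.5}$$

Call a pair of variables *close* if it consists of two classmates, or of a variable and one of its anchors. Call the five variables of a designed family a *designed set*. Its anchors identify the child, so it comes from only one designed family. For $|\mathbf W|\ge2$, define

$$u(\mathbf W)=\begin{cases}1/2&\text{if }\mathbf W\text{ is a close pair},\\-14+\kappa/2-g&\text{if }\mathbf W\text{ is a designed set},\\1&\text{for all other }\mathbf W\text{ with }|\mathbf W|\le5,\\\pi(\mathbf W)&\text{if }|\mathbf W|\ge6.\end{cases}$$

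In the second line, $g$ is the gain of the family, and $\kappa\in\{2,3\}$ is the number of close pairs in $\mathbf W$ that contain its child.

Define weights $w(\mathbf W)=c\,(\pi(\mathbf W)-u(\mathbf W))$ for $|\mathbf W|\ge2$. Put

$$w(\{X\})=N-c(4^d-1)+cn^{-5},$$

and give all other singletons weight $0$. Every weight lies in $[0,257c]$, and sets with more than five members have weight $0$.

The forms $s_V$, including $s_X$, are linearly independent. Hence the forms $\lambda_{\mathbf W}=\sum_{W\in\mathbf W}s_W$, for nonempty $\mathbf W$, are distinct and nonzero. For $1\le|\mathbf W|\le5$, let the *target* $T(\lambda_{\mathbf W})$ be an integer within $1$ of $\sqrt{2\ln2\cdot N\,w(\mathbf W)}$. Let $T(\lambda)=0$ for all other forms. Then $T(\lambda)^2\le400cN$ for every $\lambda$.

Since $s_W$ is private to $W$ when $W\ne X$, the condition $\lambda_{\mathbf W}\in\Lambda(\mathbf S)$ implies $\mathbf W\subseteq\mathbf S\cup\{X\}$. If $|\mathbf S|<d$, then $\mathbf S$ misses a class, and the condition is equivalent to $\mathbf W\subseteq\mathbf S$.

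*Step 3: sampling.* Let $N'=\lceil N^{3/4}\rceil$. Draw the first $N-N'$ examples independently and uniformly, and let $F_1(\lambda)$ be their contribution to $F(\lambda)$. We require that

$$\sum_{0\ne\lambda\in\Lambda(\mathbf S)}F_1(\lambda)^2\le18N\big(|\Lambda(\mathbf S)|+d|\mathbf S|\big)\qquad\text{whenever }1\le|\mathbf S|\le d+1. \tag{A.6}$$

To see that this is likely, fix $\mathbf S$. The random vector $((-1)^{\lambda(z)})_{0\ne\lambda\in\Lambda(\mathbf S)}$ has mean zero, identity covariance, and norm at most $B=|\Lambda(\mathbf S)|^{1/2}$. Apply Theorem 7 to its inner products with a countable dense set of unit vectors. Then $Z^2$ is the left side of (A.6), and $\mathbb EZ\le B\sqrt N$.

Take $x=2|\mathbf S|\ln n$, so that $x\le2d|\mathbf S|$ and $4x/3\le\sqrt N$. Except with probability $n^{-2|\mathbf S|}$, we have

$$Z\le3B\sqrt N+2\sqrt{Nd|\mathbf S|},$$

which implies the inequality in (A.6). By a union bound, (A.6) fails with probability at most $\sum_{j\ge1}n^{-j}=1/(n-1)$. We can check (A.6) in time $2^{O(\ell^2)}$, and we make up to $n$ attempts to satisfy it.

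Call a nonzero form *short* if it lies in $\Lambda(\mathbf S)$ for some $\mathbf S$ with $|\mathbf S|\le21$. There are at most $(4n)^{21}$ short forms. By (A.6) and $d\le c$, each has $|F_1(\lambda)|=O(\sqrt{cN})$. Draw the last $N'$ examples independently from the distribution whose density, relative to the uniform one, is

$$1+\sum_{\lambda\text{ short}}\frac{T(\lambda)-F_1(\lambda)}{N'}\,(-1)^{\lambda(z)}.$$

The absolute values of the coefficients sum to $O(n^{21}\sqrt c\,N^{-1/4})$, which is less than $1$ by (2). So this is a probability density. It is rational and at most $2$, and can be sampled by rejection in polynomial time with exponentially small error.

The expected contribution of these examples to $F(\lambda)$ is $T(\lambda)-F_1(\lambda)$ if $\lambda$ is short, and $0$ for every other nonzero $\lambda$. By Hoeffding's inequality, a deviation larger than $N^{2/5}$ has probability at most $2\exp(-N^{1/20}/3)$. At most $(4n)^{d+1}$ forms lie in the spaces $\Lambda(\mathbf S)$ with $|\mathbf S|\le d+1$, and $N^{1/20}\ge n^5$. Hence, with total failure probability at most $2^{-n}$, (A.6) holds and every nonzero form in these spaces satisfies

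$$|F(\lambda)-T(\lambda)|\le N^{2/5}\ \text{ if }\lambda\text{ is short},\qquad|F(\lambda)-F_1(\lambda)|\le N^{2/5}\ \text{ otherwise}. \tag{A.7}$$

It remains to show that (A.6) and (A.7) imply conformity.

*Step 4: families with at most 20 parents.* Let $|\mathbf S|\le21$. By (A.7), $\max|\varepsilon|=O(\sqrt{c/N})$. Then (A.3), (A.7) and the choice of targets give

$$\Big|\Delta(\mathbf S)-\sum_{\emptyset\ne\mathbf W\subseteq\mathbf S}w(\mathbf W)\Big|=O(\sqrt c\,N^{-1/10})\le n^{-8}. \tag{A.8}$$

Substituting (A.5) and (A.8) into (A.4), we find for $j=|\mathbf U|\le20$ that

$$\Big|\sigma(V|\mathbf U)+\delta\frac Nc-f\Big|\le n^{-7},\qquad\text{where }f=\sum_{V\in\mathbf W\subseteq V\mathbf U,\ |\mathbf W|\ge2}u(\mathbf W).$$

Here $\delta=1$ exactly in case (i).

The empty parent set has $f=0$, and a single classmate has $f=1/2$. In a designed family, the 14 proper subsets in the sum contribute $14-\kappa/2$, so $f=-g$. This proves (a).

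Now consider a family that is not basic. To prove (c), it suffices to show that $f\ge1/4$ when $\delta=0$, and that $f\ge3/4$ when $\delta=1$. We can then take $\mathbf U'$ to be empty or a single classmate, respectively. There are three cases.

- Suppose $j\le4$ and $V\mathbf U$ is not a designed set. Every term of $f$ is at least $1/2$. There is at least one term, and there are at least three if $\delta=1$.
- Suppose $V\mathbf U$ is a designed set, but $V$ is not its designed child. Then $V$ lies in $\kappa'\le1$ of its close pairs, so $f=(\kappa-\kappa')/2-g\ge1/4$. If $\delta=1$, then the set contains two classmates, so $\kappa=3$ and $f\ge3/4$.
- Suppose $5\le j\le20$. At most $\binom j4$ terms are negative, and each is at least $-14$. There are $\binom j5\ge\frac15\binom j4$ terms with $|\mathbf W|=6$, and each is at least $3^5$. Hence $f\ge(243/5-14)\binom j4>1$.

*Step 5: families with more than 20 parents.* A transversal $\mathbf U$ determines $X$ in every example, so $\mathsf{MDL}(X|\mathbf U)=c\,4^d$. Also, $\mathsf{MDL}(X|\emptyset)=N-\Delta(X)+c$. Condition (b) now follows from (A.8) and the definition of $w(\{X\})$.

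For any other family, write $j=|\mathbf U|>20$ and $K=K(V|\mathbf U)$. Only $X$ is binary, so $K\ge4^j$. If $j>d$, then $H(V)\le2N\le2c\,4^d$ gives

$$\sigma(V|\mathbf U)\ge4^{d+1}-3-2\cdot4^d\ge1,$$

and (c) holds with $\mathbf U'=\emptyset$.

Suppose instead that $20<j\le d$. We have $|\Lambda(V\mathbf U)|\le2K$, and at most $(j+2)^5$ forms in this space have nonzero targets. By (A.7), each nonzero form in it satisfies

$$F(\lambda)^2\le3\big(F_1(\lambda)^2+T(\lambda)^2+N^{4/5}\big).$$

With (A.6) and $d\le c$, this yields

$$Q(V\mathbf U)\le3\big(36K+18c(j+1)+400c(j+2)^5+2K\big)\le114K+1254c(j+2)^5.$$

By (A.2),

$$\frac{\Delta(V\mathbf U)}c\le\frac{165K}c+1810(j+2)^5\le\frac K5,$$

since $c$ is large and $1810(j+2)^5\le4^j/10$ for $j\ge21$. As $\Delta\ge0$, equation (A.4) gives

$$\sigma(V|\mathbf U)\ge\tfrac45K-3-\delta N/c.$$

If $\delta=0$, then (c) holds with $\mathbf U'=\emptyset$. In case (i), it holds with a single classmate as $\mathbf U'$.

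In case (ii), $j=d$, and $V\mathbf U$ consists of $X$ and a transversal. We have already treated $V=X$, so $V$ is a copy and $K=\frac32\cdot4^d$. Since $N/c\le4^d$, we get $\sigma(V|\mathbf U)\ge\frac15\cdot4^d-3\ge1$, and (c) holds with $\mathbf U'=\emptyset$. □

**Proof of Theorem 3** Take the class of all datasets that conform to some $(\varphi,J)$, where $\varphi$ has exactly one solution and $\ell$ is sufficiently large in terms of $k$. By Theorem 5, the class has members for every such $\ell$. It has only finitely many for each $\ell$.

*Part 1.* Equations (1) and (2) give $N=n^{\Theta(1)}$. A family with more than $d$ parents has

$$\tfrac12cK(V|\mathbf U)\ge2c\,4^d\ge2N\ge H_{\max}(V),$$

so Theorem 2 removes it. The transversal families of $X$ remain, since $N>\frac12c\,4^d$. Therefore

$$q^d\le|\mathcal L_k|\le n\sum_{j\le d}\binom nj\le n\Big(\frac{3n}d\Big)^d\le n(30q)^d\le\tfrac12N^3q^d. \tag{A.9}$$

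The last step uses $30^d\le N^{5/2}$ and $2n\le N^{1/2}$. Finally, $q^d=2^{100\ell^2}=N^{\Theta(\log N)}$.

*Part 2.* By (b) and (c), every family in $\mathcal S$ is basic. Each variable is the child of at most $n$ basic families, and each of these has at most four parents.

*Part 3.* This follows from Theorem 4. By (b), the two MDL scores differ by at most $2cn^{-5}\le n^{-4}$.

*Part 4.* Suppose that such a pruning algorithm exists. We stop it whenever it exceeds its time bound. By Theorem 9, it suffices to find the solution of a uniquely satisfiable CNF formula $\varphi$ efficiently, since a proposed solution can always be checked.

Choose the least $\ell$ that exceeds a suitable constant and satisfies $v,m\le2^\ell$. Put $p=d\ell=100\ell^2$. If $v<p$, try all assignments.

Otherwise, do the following for each set $J$ of $p$ Boolean variables. Construct a dataset by Theorem 5, and run the pruning algorithm on it $n$ times independently. Discard every output that has at least $q^d/2$ families. The retained outputs have fewer than $nq^d/2$ entries in total, so some transversal family of $X$ occurs in fewer than $n/2$ of them. Choose one, say with parents $\{P_{i,a_i}\}_i$, and declare the assignment $(a_1,\dots,a_d)$ to $J$ *forbidden*.

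Suppose the dataset conforms. By (A.9), each run gives a retained, $k$-safe list with probability at least $2/3$. By Theorem 4, such a list contains the family of $X$ with parents $\{P_{i,a_i^\star}\}_i$. By Hoeffding's inequality, the true assignment to $J$ is thus forbidden with probability at most $\exp(-n/18)$.

There are at most $q^p=2^{100\ell^3}$ sets $J$, and $n\ge2^\ell$. So with probability $1-o(1)$, all the datasets conform and the solution of $\varphi$ avoids every forbidden assignment.

For $0\le i\le v$, let $\mathcal A_i$ be the set of assignments to the first $i$ Boolean variables that avoid the forbidden assignment on every $J$ contained in those variables. By Theorem 8, $|\mathcal A_i|\le(v+1)^p$. We compute $\mathcal A_{i+1}$ by extending each member of $\mathcal A_i$ in both ways and filtering. We then test every member of $\mathcal A_v$ against $\varphi$. The total time is $2^{\ell^{O(1)}}$, which is quasi-polynomial in the size of $\varphi$. □

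**Proof of Theorem 6** First, $\mathcal S\subseteq\mathcal L_k$. Indeed, for $k\ge2$, a family removed by Theorem 2 has at least two parents, so

$$\mathsf{MDL}(V|\emptyset)\le H_{\max}(V)+\tfrac14cK(V|\mathbf U)\le\tfrac34cK(V|\mathbf U)<\mathsf{MDL}(V|\mathbf U).$$

The returned list $\mathcal R$ is thus a subset of $\mathcal L_k$, and it has at most $kn$ families.

Let $G$ be a DAG on $\mathcal L_k$ with a family $V\mathbf U\notin\mathcal R$. We claim that the final pool holds $k$ DAGs that score no worse than $G$. Replace each parent set of $G$ by its chosen best subset. This gives a DAG $G^\circ$ on $\mathcal S$ that scores no worse than $G$.

If Step 1 did not find $G^\circ$, then it found $k$ DAGs at least as good, and the claim holds. Otherwise, restore the parents $\mathbf U$ of $V$ in $G^\circ$. The result is a subgraph of $G$ that scores no worse than $G$. It was offered to the pool, in Step 1 if $V\mathbf U\in\mathcal S$ and in Step 2 otherwise. It is absent from the final pool, since $V\mathbf U\notin\mathcal R$. Again the claim holds.

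So either every DAG on $\mathcal L_k$ is on $\mathcal R$, or $\mathcal R$ supports $k$ DAGs that score no worse than any DAG it excludes from $\mathcal L_k$. In both cases, $k$ best DAGs on $\mathcal R$ are $k$ best DAGs on $\mathcal L_k$. By Theorem 2, $\mathcal R$ is $k$-safe. □

**Proof of Corollary 1** Statement 2 implies statement 1 by part 1 of Theorem 3. Statement 1 implies statement 3 by part 4.

Assume statement 3. For fixed $k$, the list $\mathcal L_k$ has $n^{O(\log N)}$ families, each with $K(V|\mathbf U)\le N^{O(1)}$. For each of them, $4^{\mathsf{MDL}(V|\mathbf U)}$ is a rational number with polynomially many bits, computable from the counts in the dataset. Scores of families and of DAGs on $\mathcal L_k$ can therefore be compared exactly in polynomial time. Hence computing $\mathcal S$ and running Steps 2 and 3 of Algorithm 1 are efficient.

Given $\mathcal S$, consider the question of whether some DAG on it extends a given partial choice of families, differs from the DAGs already found, and has $4^{\mathsf{MDL}}$ at most a given rational number. This question is in NP. By binary search on the score, followed by fixing one family at a time, Step 1 reduces to quasi-polynomially many such questions of quasi-polynomial length. We answer them with the efficient algorithm for SAT, repeated enough times to make the total error at most $1/3$. Theorem 6 then gives statement 2. □
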